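# Random Walk Chains in Kidney Exchange Graphs with General Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transplant chains in which a donor is crossmatched only after that donor's own patient has received a kidney. Existing nonasymptotic analyses of such random walks use one or two arc probabilities. We let the arc probability be an arbitrary known function of observable donor and patient types. We assume that crossmatches are independent given the types, that type distributions are known, and that donors do not renege.

First, suppose that all donors are i.i.d. and independent of the patients. A walk from one altruistic donor then leaves $O(1+\sum_{k\le h}u(k)\log(k+1))$ of $h$ pairs unmatched in expectation, where $u(k)$ is the expected fraction missed by a maximum matching between $k$ random patients and $k$ random donors.

Second, suppose that pairs are i.i.d. and that their law dominates a fixed positive multiple of the product of its marginals. One walk, started by an altruist who is not exceptionally hard to match, then attains, up to any fixed $\varepsilon$, the transplant rate of an omniscient planner with unlimited cycles in a market smaller by a logarithmic factor. This also holds with Poisson arrivals and exponential departures. The logarithms in the two static results cannot be removed.

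**Keywords:** kidney exchange • random graph • long chains • random walk • online matching

## 1. Introduction

A nondirected donor (NDD) can start a chain of transplants in a pool of incompatible patient–donor pairs. Finding the longest chain requires knowledge of every crossmatch and the solution of an NP-hard problem. The simplest alternative is a random walk: crossmatch the current donor, transplant a compatible patient, and continue with that patient's donor.

Ding et al. (2018) analyze this walk in the model of Ashlagi et al. (2012), where every arc into a highly sensitized patient is present independently with probability $p$. With $t$ NDDs, $p\le0.1$, and no reneging, they bound the expected number of these patients left unmatched by
$$\frac1p\ln\Big(1+\frac4{tp}\Big),\tag{1}$$
whatever the size of the pool. Their argument works because the walk leaves behind a random graph of the same kind. They ask how much of the approach survives when the model is relaxed, and whether it extends to dynamic pools.

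Real compatibility is structured. Blood types and antibodies make some donors useful only to particular groups of patients. A walk can exhaust such a group early, and one donor without a recipient ends the chain. It is therefore not enough for most steps to succeed. Every step must succeed until the pool is nearly cleared.

We show that suitably designed walks overcome this difficulty for every compatibility function. Throughout, types are observable, their distributions are known, crossmatches are independent given the types, and donors do not renege. The main remaining assumptions concern how patients are paired with donors.

Theorem 1 treats arbitrary patients whose donors, like the NDDs, are i.i.d. It bounds the expected number of unmatched pairs by a constant times
$$t+\sum_{k\le h}u(k)\ln(2+k/t),$$
where $u(k)$ is the expected fraction missed by a maximum matching on a random subpool of size $k$. For $t\le1/p$ this recovers the order of (1). With one NDD, the loss is at most $O(\log^2h)$ times one plus the largest expected loss of an omniscient planner on a random subpool of any size.

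Theorems 2 and 3 allow a patient and the paired donor to be correlated, provided that their joint law dominates a positive multiple of the product law. They remain informative when a large share of the pool cannot be matched. For fixed $\varepsilon$, one walk comes within $\varepsilon$ of the omniscient transplant rate of a market of size $k$ once its own market has size of order $k\log k$. Its NDD need only be compatible with a fraction $1/k$ of the patient population. Theorem 2 treats static pools, and Theorem 3 treats Poisson arrivals with exponential departures.

Earlier analyses of chains built in this way, and of dynamic chains more generally, use one or two arc probabilities (Anderson et al. 2017, Ding et al. 2018, Ashlagi et al. 2019, Blum and Mansour 2020). Blood types are treated in dense markets, where short cycles suffice (Roth et al. 2007). Blum et al. (2020) handle uncertain crossmatches in arbitrary graphs for exchanges of bounded size. Blum and Gölz (2021) build long chains in arbitrary graphs with added random arcs, but their mechanism sees the reported arcs in advance. We know of no earlier guarantee for a long chain with both general compatibility and crossmatches revealed one donor at a time.

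We borrow two tools. The selection rule of Section 2.2, which keeps the remaining patients a uniformly random subset, is the SOAR rule of Chen et al. (2026). The same invariant underlies the Fair-Bias algorithm of Gupta et al. (2019). In those settings a poor match costs only that match, and our contribution is the screening and accounting that keep a chain alive. Section 4 adapts the soft local times of Popov and Teixeira (2015). Comparing a simple rule with an optimal one in a smaller market follows Bulow and Klemperer (1996) and, in matching, Akbarpour et al. (2021).

Section 2 gives the model and the first procedure, and Section 3 analyzes it. Section 4 treats correlated pairs and dynamic pools. Section 5 proves lower bounds, and Section 6 lists open questions.

## 2. Analytical Framework

### 2.1. Random Graph Model

Patients have types in $\mathcal Q$ and donors have types in $\mathcal D$, both standard Borel spaces. Fix any measurable function $W:\mathcal D\times\mathcal Q\to[0,1]$. Given the types, a donor of type $d$ has an arc to a patient of type $q$ with probability $W(d,q)$, independently over all donors and patients. For convenience we also generate such an outcome between a donor and that donor's own patient, although no transplant uses it.

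An *omniscient* planner sees all arcs and chooses disjoint cycles and chains of any length to maximize the number of transplants. A *myopic* procedure uses chains only. It knows $W$, the types, and their distributions. It learns the arcs leaving a donor only when that donor is a *tail*, meaning an NDD or a donor whose patient has already been transplanted. Transplants are irrevocable.

We use two models of how pairs are formed.

**Model I.** The patient types $q_1,\dots,q_h$ are arbitrary. The types of their $h$ donors and of the $t\ge1$ NDDs are i.i.d. with law $\beta$.

The graph model of Ding et al. (2018) is the case of one donor type and two patient types. For $1\le k\le h$, take a uniformly random set of $k$ of the patients and $k$ independent donors with law $\beta$. Let $u(k)$ be the expected fraction of these patients missed by a maximum bipartite matching. Set $u(0)=1$.

**Model II.** The pairs are i.i.d. with law $\mu$ on $\mathcal X=\mathcal Q\times\mathcal D$. The marginals $\alpha,\beta$ of $\mu$ satisfy
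$$\mu\ge\kappa\,\alpha\otimes\beta\qquad\text{for some }\kappa\in(0,1].\tag{2}$$

For example, suppose that a patient and a donor are drawn independently and enroll only if they are incompatible. If $W\le1-\eta$, then (2) holds with $\kappa=\eta^2$.

The letter $C$ denotes absolute constants, whose values may change from line to line.

### 2.2. Screened Random Walk Procedure

This procedure is for Model I. Define
$$L(i)=8\ln(2+i/t),\qquad k_i=\Big\lfloor\frac{i}{6L(i)}\Big\rfloor,\qquad T=\sum_{i=1}^hu(k_i).$$
Note that $L(i)/i$ is decreasing.

The procedure keeps a list $V$ of pairs, initially all of them. A subset $R\subseteq V$ is still *waiting*. The other members are *placeholders*, which have been transplanted but remain on the list. For a donor type $d$, let
$$\deg(d)=\sum_{v\in R}W(d,q_v).$$
The procedure also keeps a set $G$ of *safe* donor types, initially $\mathcal D$. The first tail is the first NDD.

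**Selection for a given donor.** Let $k=k_{|V|}$. Choose a uniformly random $k$-subset $S$ of $V$. Draw $k-1$ fictitious donors from $\beta$, simulate their arcs to $S$, and insert the given donor among them in a uniformly random position. By a fixed rule that sees only $S$ and the resulting array of arcs, find a maximum matching and extend it to a bijection between the donors and $S$. Return the member assigned to the given donor.

The selection is a *hit* if the matching covers the given donor and a *miss* otherwise. If $k=0$, return a uniformly random member of $V$ and count a miss.

The following round is repeated, and the procedure ends as soon as $V$ is empty.

**Step 1 (screening).** Set $G'=G$ and then $G=\{d\in G':\deg(d)\ge L(|V|)\}$. If $\beta(G)<3/4$, stop. Otherwise delete from $V$, in uniformly random order, all members whose donor is not in $G$.

**Step 2 (rehearsal).** Draw a fictitious donor $d$ from $\beta$. If $d\notin G'$, simulate its arcs, make a selection for it, delete the returned member, and repeat Step 2. If $d\in G'$, discard $d$ and go to Step 3.

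**Step 3 (transplant step).** Reveal the arcs from the tail to $V$ and make a selection for the tail. Let $v$ be the returned member. If the selection is a hit and $v\in R$, put $w=v$. Otherwise let $w$ be the lowest-numbered member of $R$ compatible with the tail, if there is one.

- If $w$ exists, transplant $w$ and make its donor the tail. If $w\ne v$, keep $w$ on the list as a placeholder, with a dummy donor drawn from $\beta(\cdot\mid G)$.
- If $w$ does not exist, the chain *breaks*. Examine and use up the remaining NDDs one at a time until one lies in $G$, and make it the tail. Halt if the NDDs run out.

In either case, delete $v$ from $V$.

Placeholders allow a donor who misses to be rescued without disturbing the distribution of $V$. Rehearsals remove the members that unsafe donors would have taken. An unsafe donor has few waiting recipients, so a rehearsal usually misses or removes a placeholder. This is how we charge the losses from screening to misses.

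Each deletion requires at most one bipartite matching. If $\beta$ is given by a finite reference panel of donors, the procedure runs in polynomial time.

## 3. Analysis of the Screened Walk

We analyze an *extended process* that always empties the list. It has an unlimited supply of NDDs. If Step 1 orders a stop, it freezes $G$ and performs *terminal steps* until $V$ is empty. A terminal step draws a fictitious donor from $\beta$, makes a selection for it, and deletes the returned member. The actual procedure is an initial segment of this process.

The type of a listed donor or an unused NDD is consulted only to test membership in $G$. The type and arcs of the tail are consulted only in Step 3. Let $\mathcal F_i$ record everything consulted or drawn before the deletion at list size $i$ begins, with two conventions:

- In Step 1 we first record the new $G$ and the *number* of members that fail the test. Their identities are revealed one at a time as they are deleted.
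- A deletion in Step 3 begins with the draw in Step 2 that leads to it.

Thus $\mathcal F_i$ determines whether the deletion at size $i$ is made by screening or by a selection. Write $V_i,G_i,\deg_i$ for the values at that moment.

**Lemma 1.** *In the extended process:*

(a) *Given $\mathcal F_i$, the member deleted at size $i$ is uniform on $V_i$.*

(b) *The expected total number of misses is at most $T$.*

(c) *For each $d$, the sequence $\deg_i(d)/i$ is a supermartingale as $i$ decreases from $h$ to $1$.*

**Proof.** At the start of a round, conditional on the history, the tail and the listed donors are i.i.d. with law $\beta(\cdot\mid G)$ and have unexamined arcs. This holds initially. After Step 1 they are still independent, with law $\beta(\cdot\mid G')$ for the tail and $\beta(\cdot\mid G)$ for the listed donors. Steps 2 and 3 choose members without consulting their donors. The new tail and any dummy donor have law $\beta(\cdot\mid G)$, so the claim follows by induction.

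During screening, the members still to be deleted form a uniformly random subset of known size. This proves (a) for screening deletions.

At any other deletion, the donor for whom the selection is made has conditional law $\beta$. This is immediate for a terminal step. Otherwise that donor is the tail with probability $\beta(G')$, and is a draw from $\beta$ conditioned on the complement of $G'$ with the remaining probability.

Given $S$, the rows of the array are therefore i.i.d., and the position of the given donor is independent of the array. Hence the returned member is uniform on $S$, and so on $V_i$. Moreover, the probability of a miss is the expected fraction of $S$ missed by a maximum matching.

By (a), $V_i$ is a uniformly random $i$-subset of the pool. The probability that a miss occurs at size $i$ is thus at most $u(k_i)$, which gives (b).

Finally, a uniform deletion multiplies $\deg(d)$ by $1-1/i$ in expectation, and creating a placeholder can only reduce it. This gives (c). □

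Let $\sigma(d)$ be the list size at the start of the round in which $d$ leaves $G$, with $\sigma(d)=0$ if it never leaves. Then $d\notin G_i$ exactly when $\sigma(d)\ge i$. Define
$$b_i=1-\beta(G_i),\qquad M=\mathbb E\sum_{i=1}^hb_i=\mathbb E\int\sigma(d)\,\beta(\mathrm dd).$$
Let $D$ be the number of deletions made outside transplant steps.

**Lemma 2.** *We have $M\le2T+2/3$ and $\mathbb E[D]\le16M/3$.*

**Proof.** Let $N_s$ be the number of screening deletions. A round that starts at size $m$ and does not stop makes $m\,\beta(G'\setminus G)/\beta(G')$ of them in expectation. Since $\beta(G')\ge3/4$ and $\sigma=m$ on $G'\setminus G$,
$$\mathbb E[N_s]\le4M/3.\tag{3}$$
A rehearsal occurs at size $i$ with conditional probability at most $b_i$, and $b_i>1/4$ at every terminal step. These two kinds of deletion therefore number at most $4M$ in expectation. Together with (3), this bounds $\mathbb E[D]$.

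Call a selection *unsafe* if it is a rehearsal or a terminal step whose donor lies outside $G$. Let $N_u$ count the unsafe selections. We bound $\mathbb E[N_u]$ from both sides.

*Lower bound.* A terminal step is unsafe with conditional probability $b_i$. Any other selection is unsafe with conditional probability $b_i-\beta(G'\setminus G)$. A round that does not stop makes at most $4/3$ selections in expectation, and the values $\beta(G'\setminus G)$ of these rounds sum to at most $1/4$. At screening deletions, $b_i\le1/4$. Hence
$$\mathbb E[N_u]\ge M-\tfrac14\mathbb E[N_s]-\tfrac13\ge\tfrac23M-\tfrac13.\tag{4}$$

*Upper bound.* An unsafe selection misses, hits a placeholder, or hits a waiting pair.

The number of placeholders increases only at a transplant step with $w\ne v$ and $v\in R$. Such a step is a miss, and the increase is one. An unsafe hit on a placeholder lowers the number by one. So the unsafe selections of the first two kinds number at most the total number of misses. By Lemma 1(b), they contribute at most $T$ to $\mathbb E[N_u]$.

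For the third kind, the donor must have an arc into $S\cap R$. The probability of such a selection at size $i$ is therefore at most
$$k_i\int\mathbb E\Big[\mathbf 1\{\sigma(d)\ge i\}\frac{\deg_i(d)}i\Big]\beta(\mathrm dd).\tag{5}$$
The event $\{\sigma(d)=m\}$ belongs to $\mathcal F_m$ and implies $\deg_m(d)<L(m)$. For $m\ge i$, Lemma 1(c) gives
$$\mathbb E\Big[\mathbf 1\{\sigma(d)=m\}\frac{\deg_i(d)}i\Big]\le\frac{L(m)}m\Pr(\sigma(d)=m)\le\frac{L(i)}i\Pr(\sigma(d)=m).$$
Since $k_iL(i)/i\le1/6$, expression (5) is at most $\mathbb E[b_i]/6$. Summing over $i$ yields $\mathbb E[N_u]\le T+M/6$. Comparison with (4) gives $M\le2T+2/3$. □

It remains to control breaks. A tail is *certified* by the round in which it is chosen. The first NDD is certified by the first round if its type lies in $G_h$. If the certifying round starts at size $m$, then the tail's type satisfies $\deg_m(d)\ge L(m)$.

A break is *initial* if its tail is the first NDD and is not certified. Any other break, at size $i$ with a tail certified at size $m$, is *late* if $i<m/2$ and *early* if $i\ge m/2$.

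**Lemma 3.** *The sum of the list sizes at which early breaks occur has expectation at most $4t^2$.*

**Proof.** Condition on $\mathcal F_m$, where a round starts at size $m$. Let $R_m$ be the waiting set at that time, and consider the tail chosen in this round. Until its transplant step, its type $d$ has conditional law $\beta(\cdot\mid G_m)$ and its arcs are unexamined. We may therefore draw $d$ and its arcs now, independently of everything else, and use them when that step comes. Let $N$ be the set of members of $R_m$ compatible with it.

Run a copy of the process that agrees with the original before that step but uses an independent copy of $d$ and its arcs. Let $V^*$ be the copy's list at size $\lceil m/2\rceil$. By Lemma 1(a), $V^*$ is a uniformly random subset of $V_m$ of that size. It is independent of $(d,N)$.

Suppose that the original has an early break with this tail at size $i$. Then $V^*\subseteq V_i$, and no member of $N\cap V_i$ is waiting. At most one member has become a placeholder since size $m$, so $|N\cap V^*|\le1$. By Markov's inequality and Maclaurin's inequality for elementary symmetric means,
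$$\begin{aligned}\Pr(|N\cap V^*|\le1\mid d)&\le4\,\mathbb E\prod_{v\in V^*\cap R_m}\big(1-\tfrac34W(d,q_v)\big)\\&\le4\Big(1-\frac{3\deg_m(d)}{4m}\Big)^{m/2}\le4e^{-3L(m)/8}=\frac{4t^3}{(2t+m)^3}.\end{aligned}$$
The same argument applies to the first NDD, with $d$ drawn from $\beta$, on the event $d\in G_h$.

At most one round starts at each size, and a round certifies at most two tails. The expected sum is therefore at most
$$\sum_{m\ge1}\frac{8mt^3}{(2t+m)^3}\le8t^3\sum_{m\ge1}\frac1{(2t+m)^2}\le4t^2.\qquad\square$$

**Theorem 1.** *In Model I, for every $W$, $\beta$, $h$, $t\ge1$, and list of patients, the number $Y$ of pairs left unmatched by the screened walk satisfies*
$$\mathbb E[Y]\le24\sum_{i=1}^hu\Big(\Big\lfloor\frac{i}{48\ln(2+i/t)}\Big\rfloor\Big)+15t.\tag{6}$$
*Consequently,*
$$\mathbb E[Y]\le C\Big(t+\sum_{k=1}^hu(k)\ln(2+k/t)\Big).\tag{7}$$

**Proof.** Let $I$ be the list size at which the actual procedure runs out of NDDs, with $I=0$ if this never happens. Up to that point there are at most $t$ breaks, and every other transplant step transplants a new pair. Hence $Y\le D+t+I$.

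If an initial break occurs, we use $I\le h$. This event has probability at most $b_h$, and $hb_h\le M$.

Suppose next that a late break occurs at some size $i\ge I$. The $m-i>i$ deletions since certification include at most one transplant step, so $I\le i\le D$.

Otherwise, if $I>0$, all breaks at sizes at least $I$ are early. Together they examine at least $t$ NDDs in the extended process. Thus $tI$ is at most the sum, over early breaks, of the list size times the number of NDDs examined. Each of these numbers is conditionally geometric with mean at most $4/3$. By Lemma 3, this case contributes at most $16t/3$ to $\mathbb E[I]$.

Combining the cases and using Lemma 2,
$$\mathbb E[Y]\le2\mathbb E[D]+M+\tfrac{19}3t\le\tfrac{35}3\big(2T+\tfrac23\big)+\tfrac{19}3t\le24T+15t.$$

For (7), the function $x/(48\ln(2+x/t))$ has derivative at least $1/(96\ln(2+x/t))$. If $k_i=k$, then $i<48(k+1)\ln(2+i/t)$, which implies $\ln(2+i/t)\le C\ln(2+k/t)$. So each value $k\ge0$ is taken by at most $C\ln(2+k/t)$ indices $i$. □

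Let $U(k)$ be the expected number of pairs left unmatched by an omniscient planner with one NDD on a uniformly random subpool of $k$ pairs.

**Corollary 1.** *In Model I, the screened walk satisfies the following.*

(a) *If $t=1$, then $\mathbb E[Y]\le C\ln^2(h+2)\,\big(1+\max_{k\le h}U(k)\big)$.*

(b) *If $t=1$ and $ku(k)\le Ak^\gamma$ for all $k\le h$, where $A\ge1$ and $0<\gamma<1$, then $\mathbb E[Y]\le(CA/\gamma)\,h^\gamma\ln^{1-\gamma}(h+2)$.*

(c) *If $W\ge p$ everywhere and $t\le1/p$, then $\mathbb E[Y]\le(C/p)\ln(2+1/(tp))$ for every $h$.*

**Proof.** (a) The pair-to-pair donations of any clearing form a bipartite matching, so $ku(k)\le U(k)+1$. Apply (7).

(b) We have $u(k_i)\le A\,\big(i/(96\ln(h+2))\big)^{\gamma-1}$, including when $k_i=0$. Apply (6).

(c) Suppose that a maximum matching between $k$ donors and $k$ patients misses at least $j\ge1$ patients. By König's theorem, there are sets on opposite sides with no arc between them and with sizes $a\le b$ satisfying $a+b=k+j$. Then $a\ge j$ and $b\ge k/2$. Put $x=eke^{-kp/4}$. The probability of this event is at most
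$$2\sum_{a\ge j}\binom ka\binom k{a-j}e^{-pak/2}\le2\sum_{a\ge j}(x/a)^{2a}.$$
Summing over $j$, and bounding the terms with $j\le2x$ by one,
$$ku(k)\le2x+2\sum_{a>2x}a\,(x/a)\,2^{1-2a}\le10x/3.$$
Thus $u(k)\le10e^{-kp/4}$. Now apply (7) with $2+k/t\le(1+kp)(2+1/(tp))$. □

## 4. Correlated Pairs and Dynamic Pools

Theorem 1 is most useful when almost everyone can be matched. With an imbalance of blood types, a constant fraction of the pool may be unmatchable, and the walk must choose which pairs to serve. We now treat this case in Model II.

For $x=(q_x,d_x)$ and $y=(q_y,d_y)$, write $W(x,y)=W(d_x,q_y)$. The *reach* of a donor type is
$$\rho(d)=\int W(d,q)\,\alpha(\mathrm dq).$$

A *$(k,\tau)$-flow of value $\omega$* consists of measurable functions $a:\mathcal X\to[0,1]$ and $F:\mathcal X^2\to[0,\infty)$ such that
$$F\le kW,\qquad\int F(x,y)\,\mu(\mathrm dy)\le a(x),\qquad\int F(x,y)\,\mu(\mathrm dx)\le a(y),$$
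$$\int a\,\mathrm d\mu=\omega,\qquad\iint F\,\mathrm d\mu\,\mathrm d\mu\ge\omega-\tau.$$
We will obtain flows by averaging omniscient solutions. The next result turns any flow into a single myopic chain.

**Proposition 1.** *Assume (2). Let $0<\delta<1/7$, $\ell=\lceil1/(\kappa\delta)\rceil$, and $\theta=\delta/\ell$. Suppose that there is a $(k,\tau)$-flow of value $\omega$ with $k\ge1$ and $\tau\le\theta$. Let the pool be a Poisson process with intensity $\lambda\mu$, where $\lambda\ge3$ and*
$$\lambda/\ln\lambda\ge48k/(\kappa^2\delta^5).\tag{8}$$
*From any given tail with reach at least $\theta/k$, a myopic procedure transplants at least $(\omega-7\delta)\lambda$ pairs with probability at least $1-\lambda^{-2}$. Whether or not it succeeds, its final tail has reach at least $\theta/k$.*

**Proof.** We may assume $\omega>7\delta$. We first construct a random sequence of types and then realize it in the pool. Densities are with respect to $\mu$ unless stated otherwise.

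*Blocks.* Put $g_\ell=1$. For $j=\ell-1,\dots,0$, define
$$s_j(x)=\int F(x,y)g_{j+1}(y)\,\mu(\mathrm dy),\qquad g_j(x)=\begin{cases}s_j(x)/a(x)&\text{if }s_j(x)\ge\theta,\\0&\text{otherwise.}\end{cases}$$
By induction, $s_j\le a$ and $0\le g_j\le1$. The flow conditions give
$$\int ag_j\,\mathrm d\mu\ge\int s_j\,\mathrm d\mu-\theta\ge\int ag_{j+1}\,\mathrm d\mu-\tau-\theta.$$
Hence $Z:=\int ag_0\,\mathrm d\mu\ge\omega-2\delta$.

A *block* is a Markov sequence $X_0,\dots,X_\ell$ in which $X_0$ has density $ag_0/Z$ and the transition densities are
$$K_j(x,y)=F(x,y)g_{j+1}(y)/s_j(x)\le kW(x,y)/\theta.$$
Almost surely $g_j(X_j)>0$, so the transitions are well defined. Since $\theta\le s_j(X_j)\le k\rho(d_{X_j})$, the donors of $X_0,\dots,X_{\ell-1}$ have reach at least $\theta/k$.

The density of $X_j$ is at most $ag_j/Z\le1/Z$. This follows by induction from
$$\int a(x)g_j(x)K_j(x,y)\,\mu(\mathrm dx)\le g_{j+1}(y)\int F(x,y)\,\mu(\mathrm dx)\le a(y)g_{j+1}(y).$$

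*Joining the blocks.* Put $\bar A=\ell/(\omega-3\delta)$ and $m=\lfloor(1-3\delta)\lambda/\bar A\rfloor$. Take independent blocks $X^1,\dots,X^{m+1}$. The *template* $y_1,\dots,y_n$, where $n=m\ell+1$, is the following sequence of pair types.

- It begins with an entry pair. Its patient has density $W(d_0,\cdot)/\rho(d_0)$ with respect to $\alpha$, where $d_0$ is the initial tail. Its donor is the donor of $X^1_0$.
- For $b=1,\dots,m$, it continues with $X^b_1,\dots,X^b_{\ell-1}$ and then a joining pair, which has the patient of $X^b_\ell$ and the donor of $X^{b+1}_0$.

Since $\ell\le\delta\lambda$ by (8), we have $(\omega-7\delta)\lambda\le n\le\lambda$.

Generate the template in order. Whenever the donor of some $X_0^b$ appears, draw the patient of $X^b_0$ from its conditional law as auxiliary information. Let $f_i$ be the conditional density of $y_i$ given the past, and let $d_{i-1}$ be the preceding donor.

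For an entry or joining pair, the patient has density at most $kW(d_{i-1},\cdot)/\theta$ with respect to $\alpha$. The donor is independent and has density at most $1/Z$ with respect to $\beta$. By (2) and $1/(\kappa Z)\le\ell$, such a pair has $f_i(y)\le\ell kW(d_{i-1},q_y)/\theta$. Set
$$\Lambda=2\ell k/\theta\le8k/(\kappa^2\delta^3).$$
Then, for every $i$,
$$f_i(y)\le\Lambda W(d_{i-1},q_y).\tag{9}$$

Let $A_b(y)$ be the sum of $f_i(y)$ over the $\ell$ steps of block $b$, including its joining pair. It depends only on $X^b$, so the $A_b(y)$ are independent. They satisfy $A_b(y)\le\Lambda$. The mean of $f_i$ is the unconditional density of $y_i$, so for almost every $y$,
$$\mathbb E[A_b(y)]\le\frac\ell Z+\frac1{\kappa Z^2}\le\frac\ell Z\Big(1+\frac\delta Z\Big)\le\frac\ell{Z-\delta}\le\bar A.\tag{10}$$

*Realizing the template.* Let $J=4\ln\lambda$ and $\lambda_0(y)=\lambda$. A type $y$ is *available* at step $i$ if $\lambda_{i-1}(y)\ge J\Lambda$.

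At step $i$, crossmatch the tail. Each compatible unused pair of an available type $y$ becomes a candidate independently with probability
$$\frac{Jf_i(y)}{\lambda_{i-1}(y)\,W(d_{i-1},q_y)},$$
which is at most one by (9). Each candidate receives an independent uniform mark in $[0,J]$. Add fictitious candidates as a Poisson process with intensity $f_i(y)\,\mu(\mathrm dy)\,\mathrm d\xi$ on the points $(y,\xi)\in\mathcal X\times[0,\infty)$ for which $y$ is unavailable or $\xi>J$.

Let $(y_i,\xi_i)$ be the candidate with the smallest mark. If it is fictitious, stop. Otherwise transplant it and set $\lambda_i=\lambda_{i-1}-\xi_if_i$.

We claim that, given the winners, their marks, and the auxiliary draws so far, the unused pairs of available types form a Poisson process with intensity $\lambda_{i-1}\mu$ before step $i$. Assume this for step $i$. The tail's arcs are fresh. By Poisson thinning, all candidates together form a Poisson process with intensity $f_i(y)\,\mu(\mathrm dy)\,\mathrm d\xi$, independent of the available noncandidates.

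It follows that $y_i$ has density $f_i$ and that $\xi_i$ is an independent unit exponential. Given $(y_i,\xi_i)$, the other candidates form the same Poisson process restricted to marks above $\xi_i$. If the winner is real, the remaining intensity on available types is
$$(\lambda_{i-1}-Jf_i)+(J-\xi_i)f_i=\lambda_i.$$
The set of available types only shrinks, so the claim follows.

After a stop, continue sampling $(y_i,\xi_i)$ directly from these laws and updating $\lambda_i$. Then $(y_i)$ is the template and the $\xi_i$ are i.i.d. unit exponentials independent of it. A stop requires $\xi_i>J$ or an unavailable $y_i$ for some $i$. By (9),
$$\Pr(\text{stop})\le n\Big(e^{-J}+\Lambda\int\Pr(\lambda_n(y)<J\Lambda)\,\mu(\mathrm dy)\Big).\tag{11}$$

Let $s=\delta/\Lambda$. Given the template, block $b$ contributes to the expectation of $\exp(s\sum_i\xi_if_i(y))$ the factor
$$\prod_{i\text{ in block }b}\frac1{1-sf_i(y)}\le\frac1{1-sA_b(y)}\le1+\frac{sA_b(y)}{1-\delta}.$$
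The entry pair contributes at most $2$. By independence and (10),
$$\mathbb E\,e^{s(\lambda-\lambda_n(y))}\le2e^{sm\bar A/(1-\delta)}\le2e^{s(1-2\delta)\lambda}.$$
Condition (8) gives $\delta^2\lambda/\Lambda\ge6\ln\lambda$, and hence $J\Lambda\le\delta\lambda$. Markov's inequality now yields
$$\Pr(\lambda_n(y)<J\Lambda)\le2e^{-\delta^2\lambda/\Lambda}\le2\lambda^{-6}.$$
So (11) is at most $\lambda(\lambda^{-4}+2\lambda^{-5})\le\lambda^{-2}$. Finally, every donor in the template has reach at least $\theta/k$. □

### 4.1. Static Pools

Let $\mathrm{opt}(k,t)$ be the expected fraction of $k$ pairs transplanted by an omniscient planner who has $t\ge0$ NDDs, each compatible with every patient.

**Theorem 2.** *There is an absolute constant $C$ for which the following holds in Model II, for every $W$. Let $0<\varepsilon<1$, $k\ge1$, $t\le\kappa\varepsilon^2k/C$, $h\ge3$, and*
$$h/\ln h\ge Ck/(\kappa^2\varepsilon^5).$$
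*From one NDD with reach at least $1/k$, a myopic procedure transplants at least $(\mathrm{opt}(k,t)-\varepsilon)h$ of $h$ pairs with probability at least $1-1/h$.*

**Proof.** Choose an optimal clearing of $k$ pairs after relabeling them at random, so that the choice is symmetric. Let $a(x)$ be the probability that pair 1 is transplanted, given that its type is $x$. Let $F(x,y)$ be $k-1$ times the probability that pair 1 donates to pair 2, given that their types are $x$ and $y$, with $F=0$ if $k=1$.

A donation requires an arc, so $F\le kW$. A pair donates or receives only if it is transplanted, which gives the two marginal inequalities. At most $t$ transplants come from NDDs. Hence $(a,F)$ is a $(k,t/k)$-flow of value $\mathrm{opt}(k,t)$.

Put $\delta=\varepsilon/8$ and $\lambda=(1-\delta)h$. Since $\theta\ge\kappa\delta^2/2$, the numerical hypotheses of Proposition 1 hold when $C$ is large. Apply it to the first $N$ pairs, where $N$ is Poisson with mean $\lambda$. This is possible unless $N>h$, which has probability at most $e^{-\delta^2h/2}$. Except with probability $\lambda^{-2}+e^{-\delta^2h/2}\le1/h$, the procedure transplants at least $(\mathrm{opt}(k,t)-8\delta)h$ pairs. □

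The walk's rule depends only on the population and is fixed before the pool is seen. With finitely many types, a flow of maximum value can be found by linear programming.

**Corollary 2.** *Fix $W$, a population satisfying (2), a number $t$, and one NDD with positive reach. As $h\to\infty$, myopic procedures using only this NDD transplant an expected fraction of at least $\mathrm{opt}(h,t)-o(1)$ of the pool.*

**Proof.** Given $\varepsilon$, choose $k$ large enough for the conditions on $t$ and on the reach, and with $\mathrm{opt}(k,t)\ge\limsup_h\mathrm{opt}(h,t)-\varepsilon$. Theorem 2 applies to all sufficiently large $h$. □

### 4.2. Dynamic Pools

We use the arrival and departure process of Akbarpour et al. (2020). The market operates on $[0,H]$, where $H\ge1$. Pairs with i.i.d. types of law $\mu$ arrive as a Poisson process. Each leaves after an independent unit exponential time unless it is transplanted first. A cycle requires all its pairs to be present. A chain may give to any present patient, and its tail waits as long as necessary.

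Consider a planner who has $t$ universally compatible NDDs and knows all arrivals, departures, and arcs in advance. Let $\mathrm{opt}_H(k,t)$ be that planner's optimal expected number of transplants at arrival rate $k$, divided by $kH$. A myopic procedure has no information about future arrivals or departures.

**Theorem 3.** *Assume (2). There is an absolute constant $C$ for which the following holds for every $W$ and every $H\ge1$. Let $0<\varepsilon<1$, $k\ge1$, $t\le\kappa\varepsilon^2k/C$, $h\ge3$, and*
$$h/\ln h\ge Ck/(\kappa^2\varepsilon^6).$$
*At arrival rate $h$, from one NDD with reach at least $1/k$, a myopic procedure makes at least $(\mathrm{opt}_H(k,t)-\varepsilon)hH$ transplants in expectation.*

**Proof.** In the planner's solution, call a pair-to-pair donation *prompt* if it occurs at most one time unit after the donor's own patient is transplanted. All donations in cycles are prompt. Each chain has at most $H+1\le2H$ other donations.

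Define $a$ so that $kH\,a\,\mathrm d\mu$ is the mean measure of the types of transplanted pairs. Define $F$ so that $kH\,F\,\mathrm d\mu\,\mathrm d\mu$ is the mean measure of prompt donations.

A prompt donation requires the recipient's scheduled stay to meet the donor's scheduled stay extended by one time unit. The expected number of ordered pairs of arrivals with this property is at most $kH\cdot3k$. Types and arcs are independent of these times, so $F\le3kW$. The marginal inequalities hold as before. Thus $(a,F)$ is a $(3k,2t/k)$-flow of value $\omega=\mathrm{opt}_H(k,t)$.

Put $\delta=\varepsilon/10$. At each time $\delta,2\delta,\dots$, the pairs that arrived in the preceding interval and are still present form an independent Poisson pool with intensity $\lambda\mu$, where
$$\lambda=h(1-e^{-\delta})\ge(1-\delta)\delta h.$$
Apply Proposition 1 to these pools in turn, with $3k$ in place of $k$. Its last assertion guarantees a suitable tail for the next pool even after a failure. We may assume $\omega>\varepsilon$, and then the expected number of transplants is at least
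$$\lfloor H/\delta\rfloor(1-\lambda^{-2})(\omega-7\delta)\lambda\ge(\omega-10\delta)hH.\qquad\square$$

## 5. Tightness of the Bounds

The following lower bounds apply to all myopic procedures, regardless of their computational cost.

**Proposition 2.**

(a) *Let $W\equiv p\le1/2$, $tp\le1$, and $h\ge\ln(1/(tp))/(4p)$. Every myopic procedure with $t$ NDDs leaves at least $(\ln(1/(tp))-8)/(4p)$ pairs unmatched in expectation.*

(b) *Fix $0<\gamma<1$. For all large $h$ there is an instance of Model I with $t=1$ and $ku(k)\le k^\gamma$ for all $k\le h$, in which every myopic procedure leaves $\Omega_\gamma(h^\gamma\ln^{1-\gamma}h)$ pairs unmatched in expectation.*

(c) *The factor $\ln h$ in Theorem 2 cannot be replaced by any function that is $o(\ln h)$, even for $\kappa=1$, $t=0$, and $\varepsilon=1/4$.*

**Proof.** (a) Let $m=\lfloor\ln(1/(tp))/(4p)\rfloor$. Consider a transplant made when at most $m$ pairs remain. With conditional probability at least $(1-p)^m\ge\sqrt{tp}$, the new tail has no remaining recipient, and its chain ends. At most $t$ chains can end. The expected number of these transplants is therefore at most $t/\sqrt{tp}\le1/p$, and the expected loss is at least $m-1/p$.

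(b) Let $p=\gamma\ln h/(4h)$ and $\eta=p^{1-\gamma}$, so that $p\le\eta\le1/2$ for large $h$. Each donor is *hard* with probability $\eta$, and then has an arc to each patient with probability $p$. All other donors are compatible with everyone.

In a pool of size $k$, match the hard donors greedily and then match the others. At a given hard donor's turn, the free patients number at least one more than the donors that are not hard. Hence
$$u(k)\le\eta(1-p)\big(1-(1-\eta)p\big)^{k-1}\le\eta e^{-kp/2}.$$
This gives $ku(k)\le k^\gamma(kp)^{1-\gamma}e^{-kp/2}\le k^\gamma$.

A hard tail ends a myopic chain with probability at least $(1-p)^h\ge h^{-\gamma/2}$. So at most $h^{\gamma/2}$ pairs with hard donors are transplanted in expectation. The pool contains $\eta h=h^\gamma(\gamma\ln h/4)^{1-\gamma}$ such pairs in expectation.

(c) Krivelevich et al. (2013) show that the random digraph on $k$ nodes with arc probability $c/k$ has, with high probability, a cycle missing at most $(2+\eta_c)e^{-c}k$ nodes, where $\eta_c\to0$ as $c\to\infty$. So with $W\equiv p=c/k$ and $c$ a large constant, $\mathrm{opt}(k,0)\ge3/4$ for large $k$.

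Take $h=\lfloor\ln(1/p)/(4p)\rfloor$, so that $h/\ln h\sim k/(4c)$. Each tail ends the chain with probability at least $\sqrt p$. A myopic chain therefore has expected length at most $p^{-1/2}=o(h)$. □

Part (a), together with the bound $u(k)\le10e^{-kp/4}$, shows that the logarithm in (7) is necessary. Part (b) shows that Corollary 1(b) has the optimal order in $h$ for every $\gamma$.

Some assumption on pairing is also necessary. Suppose that the population consists of two equally large groups of pairs, fully compatible within groups and incompatible across them. Cycles then match almost everyone, while one chain reaches only about half of the pool.

## 6. Directions for Future Work

Our bounds hold for finite pools, but the constants are large, and we do not claim that they are numerically informative for pools of a few hundred pairs. Sharper constants and tests on registry data would be useful. The powers of $\varepsilon$ and $\kappa$ in Section 4 have not been optimized.

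When $ku(k)\le A$ for all $k$, with $A\ge1$, Theorem 1 gives a loss of $O(A\log^2h)$ with one NDD. Proposition 2(a) shows only that order $A\log h$ can be necessary. A walk that uses hard donors early, instead of screening them out, might close this gap.

We have also excluded reneging, and Theorem 3 allows a small fraction of matchable pairs to leave. It remains open whether a single myopic chain can serve everyone, with nearly optimal waiting time, under general compatibility.
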